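\documentclass{article}
\usepackage[a4paper,total={7in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\Xs}{\Xi_{\mathrm{sep}}}

\title{Identifiability and Maximum Likelihood for General Projected Normal Models on Recursively Curved Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the angular law of a Gaussian vector in $\R^{n+1}$ projected onto a recursively curved $n$-torus, $n\ge2$. Biswas and Persson proved that this law identifies an isotropic Gaussian when the radii of the torus are known. We prove that it determines the mean, an arbitrary positive definite covariance matrix, and all $n-1$ radii on which it depends, up to one common change of scale. Finite mixtures of these laws are identifiable too, whereas infinite location mixtures are not. Under the strong radius condition of Biswas and Persson, a finite mixture is determined by its restriction to any set of positive measure. For a single Gaussian, we show that the maximum likelihood estimator over the whole noncompact parameter space eventually exists and is strongly consistent. When the true radii satisfy the strong radius condition, the Fisher information is always positive definite and the estimator is asymptotically normal and efficient.
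\end{abstract}

\section{INTRODUCTION}

Joint angles of a robot arm and dihedral angles of a protein are examples of data on a torus. \citet{BP} model such data by embedding the $n$-torus in $\R^{n+1}$ through repeated revolution and projecting an ambient Gaussian vector onto it along the normal fibers. The position along the fiber is not observed, so the first statistical question is how much of the Gaussian can be recovered.

Their main inferential results concern known radii and covariance $\sigma^2I$. In that family they prove that the mean and $\sigma$ are identifiable (their Theorem~4). They deduce that maximum likelihood on a compact parameter set is consistent, and that it is asymptotically normal provided that the Fisher information is positive definite (their Theorem~5). Their applications use anisotropic covariances, and they name richer identifiable covariance structures and weaker conditions on the radii as directions for further work.

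\paragraph{RELATED WORK.}
On the circle, the projected normal is invariant under rescaling of the ambient Gaussian \citep[see][]{WG}. For the wrapped normal on the flat torus, \citet[Proposition~2.1]{CJ} obtain identifiability and positive Fisher information for general covariance from its explicit Fourier coefficients. Observing only the fiber through a point is a case of coarse data. \citet{Fotakis} and \citet{Kalavasis} study Gaussian mean estimation from such data, and the latter characterize the convex partitions that identify the mean when the covariance is the identity.

Identifiability of finite mixtures is equivalent to linear independence of the component distributions \citep{YS}. It is known for several directional families \citep{Kent,HMS}. Linear independence of the densities together with their parameter derivatives is called first-order identifiability \citep[see][]{HN}.

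\paragraph{Gap and positioning.}
To our knowledge, the isotropic theorems of \citet{BP} are the only results on identifiability and likelihood asymptotics for this model. Their proof reads the parameters from the probabilities of finitely many sign events. Finitely many probabilities cannot determine a mixture of unbounded order, and the sign events need not be observable when data are recorded on only part of the torus. We use instead the analytic dependence of the density on the innermost angle.

The paper makes three contributions. \textit{First}, we prove first-order identifiability for arbitrary means, positive definite covariances and positive radii, once the unit of length is fixed (Theorem~\ref{thm:main}). Under the strong radius condition this holds on every set of positive measure. \textit{Second}, we show that identifiability holds for all finite mixtures and fails for infinite location mixtures (Corollary~\ref{cor:ident} and Proposition~\ref{prop:infinite}). \textit{Third}, we remove four hypotheses from the likelihood theorem of \citet{BP}: isotropy, known radii, compactness, and the assumption on the Fisher information (Theorem~\ref{thm:mle}). On compact parameter sets satisfying the strong radius condition, we also treat truncated mixtures of known order (Theorem~\ref{thm:mixmle}).

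\section{GEOMETRY OF THE CURVED TORUS}

Let $n\ge2$ and $\T^n=\R^n/(2\pi\mathbb Z)^n$, with Lebesgue measure. For radii $R=(R_2,\dots,R_n)\in(0,\infty)^{n-1}$, a fiber coordinate $T$ and angles $\bt\in\T^n$, put
\[
q_1=T,\qquad q_{k+1}=R_{k+1}+q_k\cos\theta_k,\qquad
X(T,\bt)=(q_1\sin\theta_1,\dots,q_n\sin\theta_n,\,q_n\cos\theta_n).
\]
These are the normal-fiber coordinates of \citet{BP}, with the ambient coordinates listed in reverse order. The curved torus is $X(R_1,\T^n)$, where $R_1>0$ is the innermost radius. This radius has no effect on the angular law, so we omit it from the parameter. We call $R$ \emph{separated} if
\begin{equation}
R_k>R_2+\dots+R_{k-1},\qquad 3\le k\le n.
\label{eq:sep}
\end{equation}
Equivalently, the strong radius condition $R_k>\sum_{j=1}^{k-1}R_j$, $2\le k\le n$, holds for some $R_1>0$. That condition is assumed throughout \citet{BP}. We assume \eqref{eq:sep} only where stated.

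For any positive radii, the angles of a point $x=(x_1,\dots,x_{n+1})$ are found from the recursion
\begin{equation}
u_n=x_{n+1},\qquad q_ke^{i\theta_k}=u_k+ix_k\quad(q_k\ge0),\qquad u_{k-1}=q_k-R_k .
\label{eq:inverse}
\end{equation}
This is a succession of $n$ changes to polar coordinates. Hence $X$ maps $\{(T,\bt):q_1,\dots,q_n>0\}$ bijectively onto the complement of a null set, with absolute Jacobian $q_1\cdots q_n$.

\paragraph{Normal planes.}
Write $\bt=(\theta_1,\psi)$ with $\psi=(\theta_2,\dots,\theta_n)$. Define unit vectors $\nu_{n+1}=e_{n+1}$ and $\nu_k=\sin\theta_k\,e_k+\cos\theta_k\,\nu_{k+1}$. Substituting the recursion for $q_k$ gives $X=T\nu_1+\sum_{k\ge2}R_k\nu_k$, that is,
\begin{equation}
X(T,\bt)=b_R(\psi)+T\,E(\psi)\,\omega,\qquad
b_R=\sum_{k=2}^nR_k\nu_k,\qquad \omega=(\cos\theta_1,\sin\theta_1)^\top,
\label{eq:plane}
\end{equation}
where $E(\psi)$ is the matrix with columns $\nu_2,e_1$. The matrix $E$ does not depend on $R$, and $b_R$ is linear in $R$. Since $\nu_1=E\omega$ runs over the whole unit sphere, the planes $E(\psi)\R^2$ cover $\R^{n+1}$. With $y=T\cos\theta_1$ we also have, for $k\ge2$,
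\begin{equation}
q_k=\beta_k+\gamma_ky,\qquad
\beta_2=R_2,\quad\beta_{k+1}=R_{k+1}+\beta_k\cos\theta_k,\qquad
\gamma_k=\prod_{j=2}^{k-1}\cos\theta_j .
\label{eq:beta}
\end{equation}
All $\beta_k$ are positive for $\psi$ near $0$. If $R$ is separated, they are positive for every $\psi$.

\section{IDENTIFIABILITY OF THE PROJECTED GAUSSIAN}

\subsection{The full parameter space}

Let $Z\sim\N_{n+1}(\mu,\Sigma)$, with $\Sigma\succ0$ and density $\phi_{\mu,\Sigma}$. Let $\Theta$ be its vector of angles \eqref{eq:inverse}, and put $\vartheta=(\mu,\Sigma,R)$. By the change of variables above, as in \citet[Theorem~3]{BP}, the law $\PP_\vartheta$ of $\Theta$ has density
\begin{equation}
p_\vartheta(\bt)=\int_0^\infty\phi_{\mu,\Sigma}\bigl(X(T,\bt)\bigr)\,T\prod_{k=2}^n(q_k)_+\dd T,
\label{eq:density}
\end{equation}
where $t_+=\max(t,0)$. Multiplying $Z$ and $R$ by the same $c>0$ does not change $\Theta$. We therefore choose the unit of length so that $R_n=1$, and set
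\[
\Xi=\{(\mu,\Sigma,R):\mu\in\R^{n+1},\ \Sigma\succ0,\ R\in(0,\infty)^{n-1},\ R_n=1\}.
\]
We regard $\Xi$ as an open subset of $\R^d$, where $d=(n+1)(n+4)/2+n-2$. Let $\Xs$ be the open subset on which $R$ is separated. The gradient $\nabla p_\vartheta(\bt)\in\R^d$ is taken in $\vartheta$. It exists for almost every $\bt$, and for every $\bt$ if $\vartheta\in\Xs$; see Lemma~\ref{lem:reg}.

\subsection{Linear independence and its consequences}

\begin{theorem}
\label{thm:main}
Let $\vartheta_1,\dots,\vartheta_m\in\Xi$ be distinct and let $V\subseteq\T^n$ be measurable. Assume that either
\begin{enumerate}
\item[(a)] $V=\T^n$, or
\item[(b)] $V$ has positive measure and $\vartheta_1,\dots,\vartheta_m\in\Xs$.
\end{enumerate}
If $a_j\in\R$ and $v_j\in\R^d$ satisfy
\begin{equation}
\sum_{j=1}^m\bigl(a_j\,p_{\vartheta_j}+v_j^\top\nabla p_{\vartheta_j}\bigr)=0
\quad\text{almost everywhere on }V,
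\label{eq:relation}
\end{equation}
then $a_j=0$ and $v_j=0$ for every $j$.
\end{theorem}

The proof fixes $\psi$, so that the fibers become segments or rays issuing from one point of a plane. Their lengths tend to infinity as $\theta_1\to\pi/2$. Analytic continuation then turns \eqref{eq:relation} into a relation between integrals over whole lines, which are elementary functions of $\theta_1$. Their exponential factors separate the components, and their algebraic factors determine the coefficients. See Appendices~\ref{app:planar}--\ref{app:main}.

\begin{corollary}
\label{cor:ident}
The following hold for every $n\ge2$.
\begin{enumerate}
\item Two triples $(\mu,\Sigma,R)$ and $(\mu',\Sigma',R')$, with positive definite covariances and positive radii, give the same angular law if and only if
\[
(\mu',\Sigma',R')=(c\mu,c^2\Sigma,cR)\quad\text{for some }c>0.
\]
In particular, $(\mu,\Sigma)$ is identifiable as soon as one of $R_2,\dots,R_n$ is known.
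\item Let $f=\sum_{j=1}^m\alpha_jp_{\vartheta_j}$ and $f'=\sum_{j=1}^{m'}\alpha'_jp_{\vartheta'_j}$ be mixtures, each with distinct components in $\Xi$ and positive weights summing to one. If $f=f'$ almost everywhere, then $m=m'$, and the weights and components agree up to relabeling.
\item If all components in part~2 lie in $\Xs$, the same conclusion holds whenever $f$ and $f'$ are proportional on a set of positive measure.
\end{enumerate}
\end{corollary}

Theorem~4 of \citet{BP} is the case of part~1 in which $R=R'$ is separated and both covariances are isotropic. Part~1 also identifies the diagonal-plus-rank-one covariance matrices that they fit to data.

\begin{remark}
The radius condition in (b) cannot be omitted. If $R_k<R_2+\dots+R_{k-1}$ for some $k$, then $q_k<0$ for all $T>0$ when $(\theta_1,\dots,\theta_{k-1})$ is near $(0,\dots,0,\pi)$. Thus $p_\vartheta$ vanishes on an open set.
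\end{remark}

\subsection{Infinite mixtures}

In $\R^{n+1}$, a Gaussian location mixture with known covariance determines its mixing distribution, by Fourier inversion. After projection this fails, even for isotropic covariance and arbitrarily concentrated mixing distributions.

\begin{proposition}
\label{prop:infinite}
Fix $\Sigma\succ0$, positive radii $R$, and an open ball $O\subset\R^{n+1}$. There are distinct probability densities $h_0,h_1\in C_c^\infty(O)$ such that
\[
\int p_{(\mu,\Sigma,R)}(\bt)\,h_0(\mu)\dd\mu=\int p_{(\mu,\Sigma,R)}(\bt)\,h_1(\mu)\dd\mu
\quad\text{for almost every }\bt .
\]
\end{proposition}

The proof is a dimension count; see Appendix~\ref{app:infinite}.

\section{LIKELIHOOD INFERENCE}

\subsection{Maximum likelihood without compactness}

For observations $\Theta_1,\dots,\Theta_N$ let $\ell_N(\vartheta)=\sum_{i=1}^N\log p_\vartheta(\Theta_i)$. For $\vartheta\in\Xs$ the Fisher information is
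\[
\mathcal I(\vartheta)=\int_{\T^n}\frac{\nabla p_\vartheta\,\nabla p_\vartheta^\top}{p_\vartheta}\dd\bt .
\]
In statements about convergence in distribution, maximizers are understood to be chosen measurably.

\begin{theorem}
\label{thm:mle}
Let $\mathcal M$ be $\Xi$ or any relatively closed subset of $\Xi$. Let $\Theta_1,\Theta_2,\dots$ be independent with law $\PP_{\vartheta_0}$, where $\vartheta_0\in\mathcal M$.
\begin{enumerate}
\item Almost surely, $\ell_N$ attains its maximum on $\mathcal M$ for all large $N$, and every sequence of maximizers $\widehat\vartheta_N$ converges to $\vartheta_0$.
\item The matrix $\mathcal I(\vartheta)$ is positive definite at every $\vartheta\in\Xs$.
\item Suppose that $\vartheta_0\in\Xs$ and that $\mathcal M$ is a smooth embedded submanifold, without boundary, near $\vartheta_0$. Let the columns of $J$ be a basis of its tangent space at $\vartheta_0$. Then
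\[
\sqrt N\bigl(\widehat\vartheta_N-\vartheta_0\bigr)\xrightarrow{\ \mathrm d\ }
\N_d\Bigl(0,\;J\bigl(J^\top\mathcal I(\vartheta_0)J\bigr)^{-1}J^\top\Bigr).
\]
For $\mathcal M=\Xi$ the limiting covariance is $\mathcal I(\vartheta_0)^{-1}$.
\end{enumerate}
\end{theorem}

Fixing the radii gives a closed submanifold of $\Xi$, and so does requiring in addition that $\Sigma$ be isotropic or diagonal. Thus Theorem~\ref{thm:mle} contains Theorem~5 of \citet{BP}. It requires no lower bound on the eigenvalues of $\Sigma$.

The difficulty in part~1 is that a nearly degenerate Gaussian can put a very large density at some observations. We show that the density grows at most polynomially as the parameter degenerates, while one of finitely many fixed sign events loses probability at a polynomial rate. A uniform law of large numbers for the level sets of the densities shows that the loss dominates. See Appendices~\ref{app:degenerate} and~\ref{app:mle}.

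\subsection{Mixtures and truncated observations}

Fix $m\ge1$ and a measurable set $V\subseteq\T^n$ of positive measure. For positive weights $\alpha_j$ summing to one and $\vartheta_j\in\Xs$, write $\eta=(\alpha_1,\dots,\alpha_{m-1},\vartheta_1,\dots,\vartheta_m)$ and
\[
f_\eta=\frac{\mathbf 1_V\sum_j\alpha_jp_{\vartheta_j}}{\sum_j\alpha_j\PP_{\vartheta_j}(V)} .
\]
This is the density of a mixture whose observations are recorded only when they fall in $V$.

\begin{theorem}
\label{thm:mixmle}
Let $\mathcal H$ be a compact set of such parameters that is invariant under relabeling. Let the observations be independent with density $f_{\eta_0}$, where $\eta_0\in\operatorname{int}\mathcal H$ has distinct components. Then the Fisher information $\mathcal I_V(\eta_0)$ of the family $f_\eta$ is positive definite. Any maximizer $\widehat\eta_N$ of the likelihood over $\mathcal H$, relabeled to be closest to $\eta_0$, converges almost surely to $\eta_0$, and
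\[
\sqrt N(\widehat\eta_N-\eta_0)\xrightarrow{\ \mathrm d\ }\N\bigl(0,\mathcal I_V(\eta_0)^{-1}\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mle}.

\section{DISCUSSION AND CONCLUSION}

Apart from the radius $R_1$, which does not enter the angular law, the unit of length is the only feature of the model that the angles leave undetermined. The full covariance and the ratios of $R_2,\dots,R_n$ can therefore be estimated consistently by ordinary maximum likelihood. The convergence is at the parametric rate when the true radii are separated.

Some questions remain. We prove consistency for all positive radii, but asymptotic normality only for separated ones. The likelihood theorem for mixtures and truncated data keeps a compact parameter set and assumes that the number of components is known. Finally, our results concern a global maximizer of the likelihood and give no bound on the cost of computing it.

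\appendix

\section{Lemmas and proofs}

Write $\Lambda=\Sigma^{-1}$ and $b=b_R(\psi)$. For fixed $\psi$, define two forms in $\xi=(y,z)^\top\in\R^2$ by
\[
A(\xi)=(E\xi)^\top\Lambda E\xi,\qquad B(\xi)=(E\xi)^\top\Lambda(b-\mu).
\]
The quadratic form $A$ is positive definite, so it is irreducible, and hence prime, in $\R[y,z]$. Put
\[
w(y)=\prod_{k=2}^n(\beta_k+\gamma_ky),\qquad I=\{y:\beta_k+\gamma_ky>0\text{ for }2\le k\le n\}.
\]
The set $I$ is an open interval, possibly empty, and it contains $0$ when all $\beta_k>0$. By \eqref{eq:plane} and \eqref{eq:beta},
\begin{equation}
p_\vartheta(\theta_1,\psi)=\phi_{\mu,\Sigma}(b)\int_0^\infty T\,(\mathbf 1_Iw)(T\cos\theta_1)\,e^{-A(T\omega)/2-B(T\omega)}\dd T .
\label{eq:slice}
\end{equation}
We measure the degeneracy of a parameter by
\[
\kappa(\vartheta)=2+|\mu|+\|\Sigma\|+\|\Lambda\|+\sum_{k=2}^n\bigl(R_k+R_k^{-1}\bigr),
\]
where $\|\cdot\|$ is the operator norm. The sublevel sets of $\kappa$ are compact subsets of $\Xi$.

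\subsection{A regularity lemma}

\begin{lemma}
\label{lem:reg}
The following hold.
\begin{enumerate}
\item The function $p_\vartheta(\bt)$ is continuous on $\Xi\times\T^n$. It is positive wherever all $\beta_k>0$.
\item On the open set where all $\beta_k\ne0$, the gradient $\nabla p_\vartheta(\bt)$ exists, is jointly continuous, and is obtained by differentiating under the integral in \eqref{eq:density}.
\item There is $c_1=c_1(n)>0$ such that $p_\vartheta(\bt)\le\kappa(\vartheta)^{c_1}$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
The integrand in \eqref{eq:density} is continuous. For $\vartheta$ in a small ball and all $\bt$, both the integrand and its Lipschitz constant in $\vartheta$ are at most $Ce^{-cT^2}$. Dominated convergence gives continuity. If all $\beta_k>0$, the integrand is positive for small $T>0$. This proves part~1.

If all $\beta_k\ne0$, each $q_k$ vanishes for at most one $T$. For every other $T$ the integrand is smooth near the given $(\vartheta,\bt)$. Dominated convergence now gives part~2.

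For part~3, we have $|q_k|\le T+\kappa$ and $|X-\mu|\ge T-\kappa$. Substituting $T=\kappa t$ and using $\kappa\ge2$,
\[
p_\vartheta(\bt)\le\kappa^{(n+1)/2}\int_0^\infty(T+\kappa)^ne^{-(T-\kappa)_+^2/(2\kappa)}\dd T
\le\kappa^{3(n+1)/2}\int_0^\infty(t+1)^ne^{-(t-1)_+^2/2}\dd t\le\kappa^{c_1}
\]
for a suitable $c_1$.
\end{proof}

The zero set of a nonzero trigonometric polynomial has measure zero. We use this fact repeatedly. In particular, for each $\vartheta$, part~2 applies to almost every $\bt$.

\subsection{A lemma on Gaussian integrals in the plane}
\label{app:planar}

For a polynomial $Q\in\R[y,z]$, let $Q^{[k]}$ denote its homogeneous part of degree $k$.

\begin{lemma}
\label{lem:planar}
For $j=1,\dots,m$, let $A_j$ be a positive definite quadratic form on $\R^2$, $B_j$ a nonzero linear form, $Q_j$ a polynomial, and $I_j$ an open interval containing $0$. Assume that the rational functions $B_j^2/A_j$ are pairwise distinct. Put $f_j=Q_je^{-A_j/2-B_j}$, $\omega_\zeta=(\cos\zeta,\sin\zeta)^\top$ and
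\[
g_j(\zeta)=\int_0^\infty T\,\mathbf 1_{I_j}(T\cos\zeta)\,f_j(T\omega_\zeta)\dd T .
\]
Suppose that $\sum_jg_j=0$ on a set of positive measure. Then, for each $j$ and each integer $D\ge\max(1,\deg Q_j)$, there is a polynomial $U$ such that
\begin{equation}
Q_j^{[D]}=A_jU,\qquad Q_j^{[D-1]}\equiv B_jU\pmod{A_j}.
\label{eq:top}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: from segments to lines.}
Let $\widetilde g_j(\zeta)=\int_0^\infty Tf_j(T\omega_\zeta)\dd T$. For complex $\zeta$ in a thin strip around $\R$, the real part of $A_j(\omega_\zeta)$ is bounded below by a positive constant. So $\widetilde g_j$ is real analytic on the whole circle.

Consider one of the two arcs $\{\cos\zeta>0\}$ and $\{\cos\zeta<0\}$, and let $y_j$ be the endpoint of $I_j$ with the corresponding sign. If $y_j$ is infinite, then $g_j=\widetilde g_j$ on the arc. Otherwise
\[
g_j(\zeta)=\frac1{\cos^2\zeta}\int_0^{y_j}y\,f_j(y,y\tan\zeta)\dd y .
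\]
In both cases $g_j$ is real analytic on the arc. Hence $\sum_jg_j$ vanishes identically on at least one of the two arcs.

Since $0\in I_j$, there are $c,c'>0$ with
\[
|g_j(\zeta)-\widetilde g_j(\zeta)|\le\int_{c/|\cos\zeta|}^\infty T|f_j(T\omega_\zeta)|\dd T=O\bigl(e^{-c'/\cos^2\zeta}\bigr).
\]
Letting $\zeta\to\pi/2$ along that arc shows that the analytic function $\sum_j\widetilde g_j$ vanishes to infinite order at $\pi/2$. It is therefore zero on the whole circle. Now $\widetilde g_j(\zeta)-\widetilde g_j(\zeta+\pi)=\int_\R Tf_j(T\omega_\zeta)\dd T$. After rescaling $T$, we obtain
\begin{equation}
\sum_{j=1}^m\int_\R Tf_j(T\xi)\dd T=0\qquad\text{for every }\xi\ne0 .
\label{eq:lines}
\end{equation}

\emph{Step 2: evaluating the integrals.}
Drop the index $j$. With $S\sim\N(0,1)$, let $H_k=\E(-B+\sqrt A\,S)^k$. The odd moments of $S$ vanish, so $H_k\in\R[y,z]$ and
\begin{equation}
H_k\equiv(-B)^k\pmod A .
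\label{eq:H}
\end{equation}
Completing the square gives
\begin{equation}
\int_\R Tf(T\xi)\dd T=\sqrt{2\pi}\,A^{-1/2}e^{B^2/(2A)}\sum_{k=0}^D\frac{Q^{[k]}H_{k+1}}{A^{k+1}},
\label{eq:evaluate}
\end{equation}
where all polynomials are evaluated at $\xi$. The last sum is a homogeneous rational function of degree $-1$.

\emph{Step 3: separating the components.}
Take $\xi=(1,t)^\top$, regard $A_j,B_j$ as polynomials in $t$, and put $h_j=B_j^2/(2A_j)$. Each $h_j$ is bounded on $\R$ and has infimum $0$. We claim that the functions $A_j^{-1/2}e^{h_j}$ are linearly independent over the field $\R(t)$. This follows from the classical argument of differentiating a shortest relation.

Suppose that $\sum_{j\in\mathcal J}F_j=0$ is a shortest nontrivial relation, where $F_j=r_jA_j^{-1/2}e^{h_j}$ and $0\ne r_j\in\R(t)$. Then $|\mathcal J|\ge2$. The logarithmic derivatives
\[
\rho_j=\frac{F_j'}{F_j}=\frac{r_j'}{r_j}-\frac{A_j'}{2A_j}+h_j'
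\]
are rational. For $i\in\mathcal J$, the relation $\sum_{j\in\mathcal J}(\rho_j-\rho_i)F_j=0$ is shorter, so $\rho_j=\rho_i$ for all $j\in\mathcal J$. Hence $(h_j-h_i)'$ has at most simple poles in $\mathbb C$. A pole of $h_j-h_i$ would give a multiple pole of its derivative, so $h_j-h_i$ is a polynomial. It is bounded on $\R$ and therefore constant. The constant is zero because $h_j$ and $h_i$ have the same infimum. By homogeneity $B_j^2/A_j=B_i^2/A_i$ as functions of $\xi$, which contradicts the hypothesis for $j\ne i$. The claim follows.

By the claim, \eqref{eq:lines}, \eqref{eq:evaluate} and homogeneity, each component separately satisfies the polynomial identity
\begin{equation}
\sum_{k=0}^DQ^{[k]}H_{k+1}A^{D-k}=0 .
\label{eq:poly}
\end{equation}

\emph{Step 4: the two leading terms.}
By \eqref{eq:H} and \eqref{eq:poly}, $A$ divides $Q^{[D]}B^{D+1}$. Since $A$ is prime and does not divide $B$, we can write $Q^{[D]}=AU$. Divide \eqref{eq:poly} by $A$ and reduce modulo $A$ again. This gives
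\[
0\equiv UH_{D+1}+Q^{[D-1]}H_D\equiv(-B)^D\bigl(Q^{[D-1]}-BU\bigr)\pmod A,
\]
which proves \eqref{eq:top}.
\end{proof}

\subsection{Two lemmas on the normal planes}

The first lemma uses the geometry of the torus. For any $r\in\R^{n-1}$, not necessarily positive, write $b_r=\sum_{k=2}^nr_k\nu_k$.

\begin{lemma}
\label{lem:rigid}
Let $\Lambda\succ0$, $r\in\R^{n-1}$ and $x\in\R^{n+1}$. If $E(\psi)^\top\Lambda\,(b_r(\psi)-x)=0$ for all $\psi$, then $r=0$ and $x=0$.
\end{lemma}

\begin{proof}
Suppose that $r\ne0$, and let $k$ be the least index with $r_k\ne0$. Set $\theta_j=0$ for $2\le j<k$. Then the first column of $E$ is $\nu_2=\nu_k$, so
\[
r_k\,\nu_k^\top\Lambda\nu_k+\nu_k^\top\Lambda\Bigl(\sum_{j>k}r_j\nu_j-x\Bigr)=0 .
\]
Replacing $\theta_k$ by $\theta_k+\pi$ changes the sign of $\nu_k$ and fixes $\nu_j$ for $j>k$. Adding the two equations gives $r_k\,\nu_k^\top\Lambda\nu_k=0$, a contradiction. Thus $r=0$. Then $\Lambda x$ is orthogonal to every plane $E(\psi)\R^2$, so $x=0$.
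\end{proof}

\begin{lemma}
\label{lem:separate}
For each $\vartheta\in\Xi$, the form $B$ is nonzero for almost every $\psi$. If $\vartheta'\in\Xi\setminus\{\vartheta\}$ has forms $A',B'$, then the rational functions $B^2/A$ and $B'^2/A'$ are distinct for almost every $\psi$.
\end{lemma}

\begin{proof}
The coefficients of all these forms are trigonometric polynomials in $\psi$. Since $R\ne0$, the first assertion follows from Lemma~\ref{lem:rigid}.

Suppose that $B^2A'=B'^2A$, with $B,B'\ne0$, for a set of $\psi$ of positive measure. By unique factorization, for each such $\psi$ there is a real $s\ne0$ with $B'=sB$ and $A'=s^2A$. Evaluating at $\xi=(0,1)^\top$ gives $s^2=\Lambda'_{11}/\Lambda_{11}$. So one value of $s$ occurs on a set of positive measure, and for this value both identities hold for every $\psi$.

The planes $E(\psi)\R^2$ cover $\R^{n+1}$, so $A'=s^2A$ gives $\Lambda'=s^2\Lambda$. The identity $B'=sB$ becomes
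\[
E^\top\Lambda\bigl(b_{sR'-R}-(s\mu'-\mu)\bigr)=0 .
\]
Lemma~\ref{lem:rigid} yields $sR'=R$ and $s\mu'=\mu$. Since $R_n=R_n'=1$, we get $s=1$ and $\vartheta'=\vartheta$, a contradiction.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:ident}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There is a set $\Psi\subseteq\T^{n-1}$ of positive measure such that, for each $\psi\in\Psi$:
\begin{enumerate}
\item[(i)] all $\beta_k(\psi)$ are positive, for each of the $m$ components;
\item[(ii)] equation \eqref{eq:relation} holds at $(\theta_1,\psi)$ for a set of $\theta_1$ of positive measure;
\item[(iii)] all $\gamma_k\ne0$, all $B_j\ne0$, and the functions $B_j^2/A_j$ are pairwise distinct.
\end{enumerate}
Indeed, (i) holds near $\psi=0$ in case (a), and everywhere in case (b). In either case Fubini's theorem gives (i) and (ii) together on a set of positive measure. By Lemma~\ref{lem:separate}, condition (iii) removes only a null set.

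Fix $\psi\in\Psi$. Consider one component, drop its index, and let a dot denote differentiation in the direction $v=(\dot\mu,\dot\Sigma,\dot R)$. Here $\dot R_n=0$. We have $\dot\Lambda=-\Lambda\dot\Sigma\Lambda$ and
\begin{equation}
\dot A(\xi)=(E\xi)^\top\dot\Lambda E\xi,\qquad
\dot B(\xi)=(E\xi)^\top\bigl\{\dot\Lambda(b_R-\mu)+\Lambda(b_{\dot R}-\dot\mu)\bigr\}.
\label{eq:dots}
\end{equation}
By \eqref{eq:slice} and Lemma~\ref{lem:reg},
\[
a\,p_\vartheta+v^\top\nabla p_\vartheta
=\phi_{\mu,\Sigma}(b)\int_0^\infty T\,\mathbf 1_I(T\cos\theta_1)\,\bigl(Qe^{-A/2-B}\bigr)(T\omega)\dd T,
\]
where
\begin{equation}
Q=\bigl(c-\dot B-\tfrac12\dot A\bigr)\,w(y)+\dot w(y).
\label{eq:Q}
\end{equation}
The constant $c$ is $a$ plus the derivative of $\log\phi_{\mu,\Sigma}(b_R)$ in the direction $v$. By (i)--(iii), Lemma~\ref{lem:planar} applies. The positive factor $\phi_{\mu,\Sigma}(b)$ does not affect its conclusion, so $Q$ satisfies \eqref{eq:top}.

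Write $w=w_0y^{n-1}+w_1y^{n-2}+\cdots$. The coefficient $w_0=\gamma_2\cdots\gamma_n$ is nonzero and does not depend on $\vartheta$. Hence $\deg\dot w\le n-2$, $\deg Q\le n+1$, and
\[
Q^{[n+1]}=-\tfrac12w_0y^{n-1}\dot A,\qquad
Q^{[n]}=-w_0y^{n-1}\dot B-\tfrac12w_1y^{n-2}\dot A .
\]
Use \eqref{eq:top} with $D=n+1$. The prime $A$ divides $Q^{[n+1]}$, so $\dot A=2\lambda A$ for some $\lambda\in\R$, and $U=-\lambda w_0y^{n-1}$. The congruence in \eqref{eq:top} then says that $A$ divides $y^{n-1}(\dot B-\lambda B)$. Since $\dot B-\lambda B$ is linear, it vanishes. Thus
\begin{equation}
\dot A=2\lambda A,\qquad\dot B=\lambda B .
\label{eq:lambda}
\end{equation}

Evaluating at $\xi=(0,1)^\top$ shows that $\lambda=\dot\Lambda_{11}/(2\Lambda_{11})$ does not depend on $\psi\in\Psi$. As $\Psi$ has positive measure, \eqref{eq:lambda} holds for all $\psi$. The first identity gives $\dot\Lambda=2\lambda\Lambda$. By \eqref{eq:dots}, the second becomes
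\[
E^\top\Lambda\bigl(b_{\lambda R+\dot R}-(\lambda\mu+\dot\mu)\bigr)=0 .
\]
Lemma~\ref{lem:rigid} gives $\dot R=-\lambda R$ and $\dot\mu=-\lambda\mu$. Since $\dot R_n=0$ and $R_n=1$, we have $\lambda=0$, and therefore $v=0$.

Now \eqref{eq:Q} reads $Q=a\,w(y)$. By \eqref{eq:top} with $D=n-1$, the form $A$ divides $aw_0y^{n-1}$. Hence $a=0$. The component was arbitrary, so the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ident}]
For parts~2 and~3, write the hypothesis as $f-cf'=0$ almost everywhere on a set $V$, where $c$ is constant. Apply Theorem~\ref{thm:main} to the distinct parameters occurring in either mixture. This gives equality of the measures $\sum_j\alpha_j\delta_{\vartheta_j}$ and $c\sum_j\alpha_j'\delta_{\vartheta_j'}$. Comparing total masses gives $c=1$, and the conclusion follows. For part~1, rescale each triple so that its last radius is $1$, and use part~2 with $m=m'=1$. The converse is immediate from \eqref{eq:inverse}.
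\end{proof}

\subsection{Proof of Proposition~\ref{prop:infinite}}
\label{app:infinite}

We look for integrands that are exact derivatives along the fibers, in the spirit of \citet{AZ}.

\begin{proof}[Proof of Proposition~\ref{prop:infinite}]
We first find a nonzero polynomial $Q(x,\mu)$ such that
\begin{equation}
\int_0^\infty Q(X,\mu)\,\phi_{\mu,\Sigma}(X)\,T\prod_{k=2}^n(q_k)_+\dd T=0
\label{eq:kernel}
\end{equation}
for all $\mu$ and all $\bt$ with $\cos\theta_1\cdots\cos\theta_{n-1}\ne0$. Here $X=X(T,\bt)$.

Let $\mathcal P_L$ be the space of functions on $\T^n\times\R^{n+1}$ given by polynomials of degree at most $L$ in $\mu$ and the $\cos\theta_k,\sin\theta_k$. Then $\dim\mathcal P_L=O(L^{2n+1})$. Write $q_k=\beta_k+\delta_kT$ for $1\le k\le n$, where $\beta_1=0$ and $\delta_k=\prod_{j<k}\cos\theta_j$. Abbreviate $A=A(\omega)>0$ and $B=B(\omega)$. The functions $\beta_k,\delta_k,A,B$ all lie in some fixed $\mathcal P_L$.

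Let $Q$ have total degree at most $D$. Put $M=D+n$ and expand
\[
F(T)=Q(X,\mu)\prod_{k=1}^nq_k=\sum_{i=0}^Mf_iT^i .
\]
Define $g_{M+1}=g_M=0$ and
\[
g_{i-1}=(i+1)Ag_{i+1}-Bg_i-A^{M-i}f_i,\qquad i=M,\dots,0 .
\]
Comparing coefficients shows that $G(T)=\sum_{i=0}^{M-1}A^ig_iT^i$ satisfies
\begin{equation}
G'-(AT+B)G=A^MF+g_{-1}.
\label{eq:telescope}
\end{equation}
Impose the $n+1$ identities
\begin{equation}
g_{-1}=0,\qquad\sum_{i=0}^{M-1}A^ig_i(-\beta_k)^i\delta_k^{M-i}=0\quad(1\le k\le n).
\label{eq:conditions}
\end{equation}
Their left sides depend linearly on $Q$. They lie in $\mathcal P_{CD}$ for a constant $C$, since the terms $A^{M-i}f_i$ have degree $O(D)$ and each step of the recursion adds a bounded amount to the degree. So \eqref{eq:conditions} consists of $O(D^{2n+1})$ homogeneous linear equations in the $\binom{D+2n+2}{2n+2}$ coefficients of $Q$. For large $D$ there is a nonzero solution.

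For this solution, \eqref{eq:telescope} shows that $A^MFe^{-AT^2/2-BT}$ is the derivative of $Ge^{-AT^2/2-BT}$. When all $\delta_k\ne0$, \eqref{eq:conditions} says that $G$ vanishes at the zero of each $q_k$. The set $\{T:q_1,\dots,q_n>0\}$ is empty or is an interval whose finite endpoints are such zeros. Integrating over it proves \eqref{eq:kernel}.

The functions $\partial_\mu^\alpha\phi_{\mu,\Sigma}(x)/\phi_{\mu,\Sigma}(x)$, with $\alpha$ a multi-index, form a basis of the polynomials in $x-\mu$. Hence $Q\phi_{\mu,\Sigma}=\mathcal L\phi_{\mu,\Sigma}$ for a nonzero differential operator $\mathcal L$ in $\mu$ whose coefficients are polynomials in $\mu$. Its formal adjoint $\mathcal L^*$ is also nonzero with polynomial coefficients. So there is $\chi\in C_c^\infty(O)$ with $h=\mathcal L^*\chi\ne0$. Integration by parts gives
\[
\int h(\mu)\,\phi_{\mu,\Sigma}(x)\dd\mu=\int\chi(\mu)\,Q(x,\mu)\,\phi_{\mu,\Sigma}(x)\dd\mu .
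\]
By \eqref{eq:kernel} and Fubini's theorem, $\int h(\mu)\,p_{(\mu,\Sigma,R)}(\bt)\dd\mu=0$ for almost every $\bt$. Integrating over $\bt$ gives $\int h=0$. Take a probability density $h_0\in C_c^\infty(O)$ that is positive on the support of $h$, and put $h_1=h_0+th$ for small $t>0$.
\end{proof}

\subsection{The likelihood at degenerate parameters}
\label{app:degenerate}

We enlarge the collection of sign events used by \citet{BP}. Let $\mathcal W$ consist of the following subsets of $\T^n$. They are described in terms of $Z$ by \eqref{eq:inverse}, up to null sets.
\begin{itemize}
\item The $2^{n+1}$ sets that prescribe the signs of $\sin\theta_1,\dots,\sin\theta_n,\cos\theta_n$. These correspond to the open orthants of $\R^{n+1}$.
\item The sets $\{\pm\cos\theta_{k-1}>0\}$, $2\le k\le n$. These correspond to $q_k>R_k$ and $q_k<R_k$.
\item The sets $\{\pm\cos2\theta_k>0\}$, $1\le k\le n$. These correspond to $|u_k|>|Z_k|$ and $|u_k|<|Z_k|$.
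\end{itemize}
In \eqref{eq:inverse}, $u_k$ is a continuous function of $x_{k+1},\dots,x_{n+1}$. By downward induction, each $q_k$ takes every value in $[0,\infty)$. So each of these events corresponds to a nonempty open subset of $\R^{n+1}$, and
\[
\varepsilon(\vartheta):=\min_{W\in\mathcal W}\PP_\vartheta(W)\in(0,\tfrac12].
\]

\begin{lemma}
\label{lem:proper}
There is $c_2=c_2(n)>0$ such that $\varepsilon(\vartheta)\le\kappa(\vartheta)^{-c_2}$ for all $\vartheta\in\Xi$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\varepsilon(\vartheta)$. Write $x\lesssim x'$ if $x\le\varepsilon^{-C}x'$ with $C$ depending only on $n$, and write $x\approx x'$ if also $x'\lesssim x$. Constant factors are absorbed because $\varepsilon\le1/2$. We must show that $\kappa\lesssim1$.

\emph{Means and correlations.}
Let $\sigma_j^2=\Sigma_{jj}$. The Gaussian density bound gives
\begin{equation}
\PP(|Z_j|\le t)\le t/\sigma_j,\qquad t>0.
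\label{eq:small}
\end{equation}
Each sign of $Z_j$ has probability at least $\varepsilon$, so Chebyshev's inequality gives $|\mu_j|\le\sigma_j\varepsilon^{-1/2}$. In particular $\E|Z_j|\lesssim\sigma_j$.

Let $\Gamma$ be the correlation matrix of $Z$. For a unit vector $v$ put $Y=\sum_iv_iZ_i/\sigma_i$, and choose $j$ with $|v_j|\ge(n+1)^{-1/2}$. On one orthant all terms of $Y$ are nonnegative, and on the opposite orthant all are nonpositive. Remove from both the event $|Z_j|\le\varepsilon\sigma_j/2$. With $\delta=\varepsilon/(2\sqrt{n+1})$, inequality \eqref{eq:small} gives
\[
\PP(Y\ge\delta)\ge\varepsilon/2,\qquad\PP(Y\le-\delta)\ge\varepsilon/2 .
\]
On one of these two events $|Y-\E Y|\ge\delta$. So $v^\top\Gamma v=\operatorname{Var}Y\ge\varepsilon\delta^2/2$, and $\|\Gamma^{-1}\|\lesssim1$. Consequently the conditional standard deviation of $Z_j$ given the other coordinates, $\tau_j=\sigma_j\{(\Gamma^{-1})_{jj}\}^{-1/2}$, satisfies $\tau_j\approx\sigma_j$.

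\emph{Comparison bounds.}
If $U,U'\ge0$ are random variables with $\PP(U<U')\ge\varepsilon$, Markov's inequality gives
\begin{equation}
\PP\bigl(U<2\,\E U'/\varepsilon\bigr)\ge\varepsilon/2 .
\label{eq:markov}
\end{equation}
Together with \eqref{eq:small}, this shows that
\begin{equation}
\PP(|Z_j|<U')\ge\varepsilon\quad\Longrightarrow\quad\sigma_j\lesssim\E U' .
\label{eq:compare}
\end{equation}
Next, $u_{k-1}=(u_k^2+Z_k^2)^{1/2}-R_k$. Given the coordinates other than $Z_k$, the event $|u_{k-1}|<t$ confines $Z_k^2$ to an interval of length at most $4t(R_k+t)$. It therefore confines $Z_k$ to a set of measure at most $4\sqrt{t(R_k+t)}$. Hence
\begin{equation}
\PP(|u_{k-1}|<t)\le2\sqrt{t(R_k+t)}\big/\tau_k .
\label{eq:annulus}
\end{equation}

\emph{Scales and radii.}
Put $s=\sigma_n$. Since $u_n=Z_{n+1}$, two applications of \eqref{eq:compare} give $\sigma_{n+1}\approx s$. Thus $\E q_n\lesssim s$. Suppose inductively that $\sigma_k\approx s$ and $\E q_k\lesssim s$ for some $2\le k\le n$.

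From $\PP(q_k>R_k)\ge\varepsilon$ and Markov's inequality we get $R_k\lesssim s$. From $\PP(|Z_k|<R_k)\ge\PP(q_k<R_k)\ge\varepsilon$ and \eqref{eq:small} we get $s\lesssim R_k$. So $R_k\approx s$ and $\E|u_{k-1}|\lesssim s$. Applying \eqref{eq:compare} to the event $|Z_{k-1}|<|u_{k-1}|$ gives $\sigma_{k-1}\lesssim s$.

For the reverse bound, let $t=2\,\E|Z_{k-1}|/\varepsilon$, so that $t\lesssim\sigma_{k-1}\lesssim s$. Apply \eqref{eq:markov} to the event $|u_{k-1}|<|Z_{k-1}|$, and then use \eqref{eq:annulus}:
\[
\varepsilon/2\le2\sqrt{t(R_k+t)}\big/\tau_k\lesssim\sqrt{\sigma_{k-1}/s}.
\]
Thus $\sigma_{k-1}\approx s$. Finally $\E q_{k-1}\le\E|u_{k-1}|+\E|Z_{k-1}|\lesssim s$, which completes the induction.

Since $R_n=1$, we have $s\approx1$. So all $\sigma_j\approx1$ and all $R_k\approx1$. The bounds on $\mu_j$ and $\Gamma^{-1}$ now give $\kappa\lesssim1$.
\end{proof}

\begin{lemma}
\label{lem:vc}
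The sets $\{\bt:p_\vartheta(\bt)>t\}$, with $\vartheta\in\Xi$ and $t\in\R$, form a class of finite Vapnik--Chervonenkis dimension.
\end{lemma}

\begin{proof}
We use two published results. The real ordered field expanded by Pfaffian functions defined on whole Euclidean spaces is o-minimal \citep{Wilkie}. Every definable family of sets in an o-minimal structure has finite VC dimension \citep{Laskowski}. See \citet{OQ} for this approach to statistical models with noncompact parameter sets.

Both $\exp$ and the standard normal distribution function $\Phi$ are Pfaffian on $\R$. The integral in \eqref{eq:slice} is that of a polynomial in $T$ of degree at most $n$, multiplied by $e^{-A(\omega)T^2/2-B(\omega)T}$, over an interval. The coefficients and the finite endpoints are semialgebraic functions of $\vartheta$ and $(\cos\theta_k,\sin\theta_k)_k$. The conditions that the interval be empty or unbounded are also semialgebraic. Completing the square and integrating by parts expresses $p_\vartheta(\bt)$, in each of finitely many cases, through arithmetic operations, square roots, $\exp$ and $\Phi$. So the level sets form a definable family.
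\end{proof}

\begin{lemma}
\label{lem:coercive}
Let $\Theta_1,\Theta_2,\dots$ be independent with law $\PP_{\vartheta_0}$, where $\vartheta_0\in\Xi$. There are constants $C,c>0$ such that almost surely, for all large $N$,
\[
N^{-1}\ell_N(\vartheta)\le C-c\log\kappa(\vartheta)\qquad\text{for all }\vartheta\in\Xi .
\]
\end{lemma}

\begin{proof}
Write $\PP_0=\PP_{\vartheta_0}$, $\varepsilon_0=\varepsilon(\vartheta_0)>0$ and $M=\max p_{\vartheta_0}$. Let $\PP_N$ be the empirical measure. Let $\Delta_N$ be the supremum of $|(\PP_N-\PP_0)\{p_\vartheta>t\}|$ over rational $t$ and over $\vartheta\in\Xi$ with rational coordinates. By Lemma~\ref{lem:vc} and the uniform law of large numbers of \citet{VC}, $\Delta_N\to0$ almost surely. Taking monotone limits shows that the supremum is unchanged if all real $t$ are allowed.

Fix a rational $\vartheta$, and put $\kappa=\kappa(\vartheta)$ and $g=\log(p_\vartheta+\kappa^{-c_2})$. By Lemma~\ref{lem:reg}, $g$ takes values in $[-c_2\log\kappa,(c_1+1)\log\kappa]$. Its upper level sets are upper level sets of $p_\vartheta$. Integrating over the level gives
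\begin{equation}
N^{-1}\ell_N(\vartheta)\le\int g\dd\PP_N\le\int g\dd\PP_0+(c_1+c_2+1)\,\Delta_N\log\kappa .
\label{eq:layer}
\end{equation}
By Lemma~\ref{lem:proper}, some $W\in\mathcal W$ has $\PP_\vartheta(W)\le\kappa^{-c_2}$. The inequality $\log(1+x)\le x$ gives
\[
g\le-c_2\log\kappa+\kappa^{c_2}p_\vartheta\quad\text{on }W,\qquad g\le p_\vartheta\quad\text{off }W .
\]
Since $\PP_0(W)\ge\varepsilon_0$ and $\PP_0$ has density at most $M$, it follows that $\int g\dd\PP_0\le2M-c_2\varepsilon_0\log\kappa$.

Once $(c_1+c_2+1)\Delta_N\le c_2\varepsilon_0/2$, inequality \eqref{eq:layer} proves the claim for all rational $\vartheta$, with $C=2M$ and $c=c_2\varepsilon_0/2$. It extends to all $\vartheta$ because $\prod_ip_\vartheta(\Theta_i)$ and $\kappa(\vartheta)$ are continuous.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:mle} and~\ref{thm:mixmle}}
\label{app:mle}

We use two standard facts about a family of densities $f_\eta$ on $\T^n$, with a Euclidean parameter and independent observations from $f_{\eta_0}$.

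\emph{Consistency} \citep{Wald}. Suppose that the parameter set is compact and that the densities are uniformly bounded and continuous in $\eta$. Then, almost surely, every accumulation point of every sequence of maximizers gives the true law. We recall the argument. The function $\log f_{\eta_0}$ is integrable under the true law, because $t\log t$ is bounded on bounded sets. If $\eta$ gives a different law, then $\E\log f_\eta<\E\log f_{\eta_0}$. By monotone convergence, $\eta$ has a neighborhood $O$ with $\E\sup_{\eta'\in O}\log f_{\eta'}<\E\log f_{\eta_0}$. By the strong law, $O$ eventually contains no maximizer. Countably many of these neighborhoods cover all such $\eta$.

\emph{Asymptotic normality} \citep[Lemma~7.6 and Theorem~5.39]{vdV}. Suppose that, near an interior point $\eta_0$, the densities vanish off a common set and are uniformly bounded away from zero on it. Suppose also that they are continuously differentiable in $\eta$ with uniformly bounded gradients. Then the model is differentiable in quadratic mean, and $\log f_\eta$ is uniformly Lipschitz in $\eta$ on that set. If the Fisher information at $\eta_0$ is nonsingular, then for every consistent maximum likelihood estimator, $\sqrt N(\widehat\eta_N-\eta_0)$ converges to the centered normal law whose covariance is the inverse information.

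\begin{proof}[Proof of Theorem~\ref{thm:mle}]
By the strong law, $N^{-1}\ell_N(\vartheta_0)$ converges almost surely to a finite constant. Lemma~\ref{lem:coercive} therefore gives a constant $K\ge\kappa(\vartheta_0)$ such that almost surely, for all large $N$,
\[
\sup_{\kappa(\vartheta)>K}\ell_N(\vartheta)<\ell_N(\vartheta_0).
\]
The set $\mathcal M\cap\{\kappa\le K\}$ is compact and the likelihood is continuous. So maximizers over $\mathcal M$ eventually exist, and they all lie in this set. By Lemma~\ref{lem:reg}, Wald's result applies there. By Corollary~\ref{cor:ident}, the only possible accumulation point is $\vartheta_0$. This proves part~1.

For $\vartheta\in\Xs$, the density is positive and its gradient is continuous on $\T^n$. If $v^\top\mathcal I(\vartheta)v=0$, then $v^\top\nabla p_\vartheta=0$, and Theorem~\ref{thm:main} gives $v=0$. This proves part~2.

For part~3, choose a smooth local parametrization $\eta\mapsto\vartheta(\eta)$ of $\mathcal M$ with $\vartheta(0)=\vartheta_0$ and derivative $J$ at $0$. By part~1, $\widehat\vartheta_N$ eventually lies in this chart. The information for $\eta$ is $J^\top\mathcal I(\vartheta_0)J$, which is nonsingular by part~2. The remaining conditions for asymptotic normality follow from Lemma~\ref{lem:reg} and the compactness of $\T^n$. The delta method completes the proof.
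\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixmle}]
By Lemma~\ref{lem:reg}, the family $f_\eta$ satisfies the regularity conditions of both facts above. By part~3 of Corollary~\ref{cor:ident}, applied after merging any repeated components, only the relabelings of $\eta_0$ give the true law. This proves consistency after relabeling.

Suppose that the score at $\eta_0$ vanishes almost everywhere on $V$ in a direction $(\dot\alpha_j,\dot\vartheta_j)_j$, where $\sum_j\dot\alpha_j=0$. Let $c$ be the derivative of $\log\sum_j\alpha_j\PP_{\vartheta_j}(V)$ in that direction. Then
\[
\sum_{j=1}^m\bigl\{(\dot\alpha_j-c\alpha_j)\,p_{\vartheta_j}+\alpha_j\dot\vartheta_j^\top\nabla p_{\vartheta_j}\bigr\}=0
\quad\text{almost everywhere on }V.
\]
Theorem~\ref{thm:main} gives $\dot\vartheta_j=0$ and $\dot\alpha_j=c\alpha_j$ for all $j$. Summing over $j$ gives $c=0$, so the direction is zero. Thus $\mathcal I_V(\eta_0)\succ0$. The relabeled estimator is still a maximizer over $\mathcal H$, so asymptotic normality follows.
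\end{proof}

\end{document}
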